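\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\no}{\mathit{not}\ }
\newcommand{\ar}{\leftarrow}
\newcommand{\At}{\mathrm{At}}
\newcommand{\on}{\mathit{on}}
\newcommand{\off}{\mathit{off}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\inp}{^{\mathrm{in}}}
\newcommand{\out}{^{\mathrm{out}}}

\title{Kernel Normal Forms of Linear Size for Programs\\
whose Positive Recursion Excludes a Minor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every normal logic program is equivalent, up to projection, to a kernel
program, whose rule bodies contain only negative literals. We study the cost
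of this normal form. For a program of length $m$ with $n$ atoms, the best known
general bound is Janhunen's $O(m\log n)$, and it makes the solver guess a
counter for each recursive atom. We prove the bound $O(m\log r)$ whenever the
atom--rule incidence graph of the positive recursion has no $K_r$ minor
($r\ge4$). Under the same assumption we construct a kernel of length
$O(m\log^3r)$ that is \emph{search-free}: once values are chosen for the
original negated atoms and one designated atom is set true, the well-founded
semantics determines every atom. Both kernels preserve the number of answer
sets and are also in 3-kernel form. Thus programs whose recursion is planar,
excludes a fixed minor, or is local in a grid of fixed dimension have
search-free kernels of linear length. Arbitrary normal programs have
search-free kernels of length $O(m\log^3n)$. Whether linear length is possible
for all programs remains open.
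\end{abstract}

\section{Introduction}

Answer Set Programming (ASP) represents the solutions of a problem by the
answer sets of a logic program \cite{GL88}. Programs use recursion in two ways.
Cycles through negation make and reject choices. Positive loops express
inductive definitions, such as reachability, and involve no choice.
Costantini and Provetti \cite{CP05} proposed two normal forms built around the
first kind of recursion, the \emph{kernel} and the \emph{3-kernel}, and hoped
that the latter would serve ASP as 3-CNF serves propositional logic. Their
proof that every program has a kernel lists its answer sets, so the result may
be exponentially long.

The usual conversion to 3-CNF has two properties, which we take as our
objectives for kernels:
\begin{enumerate}
\item the output has length linear in that of the input;
\item the new atoms follow from the old ones by propagation, so the conversion
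adds no search.
\end{enumerate}

Positive loops are the obstacle to both. Let a program have length $m$ and
$n\ge2$ atoms. Under a standard complexity assumption, a polynomial translation
must introduce new atoms \cite{LR06}. Polynomial translations were given in
\cite{BD94,LZ03}, and unfolding $n$ rounds of rule application meets the second
objective at length $O(mn)$. Janhunen \cite{Jan06} reached $O(m\log n)$, with a
bijection between answer sets, by guessing a binary level for each recursive
atom. Heath's simulation of random access machines by cyclic circuits
\cite{Hea23}, applied to a linear-time algorithm for least models, would meet
the second objective at length $O(m\log^4m)$. We take these last two bounds as
the state of the art.

Linear translations are known for bounded treewidth, with factors at least
polynomial in the width \cite{Hec22,RR22}. Planarity has also been used to
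reduce the planar Hamiltonian cycle problem to SAT in linear size \cite{BG02}.
We know of no earlier $o(m\log n)$ bound for all programs that exclude a fixed
minor, or even for reachability in a three-dimensional grid.

Our bounds depend only on the \emph{recursion graph}, which joins each rule to
its head and to its recursive positive conditions
(Definition~\ref{def:rec}). Negative conditions and nonrecursive positive
conditions are unrestricted. This article contributes:
\begin{enumerate}
\item a kernel of length $O(m\log r)$ when the recursion graph has no $K_r$
minor, $r\ge4$; since $r=n+2$ always qualifies, this contains Janhunen's bound;
\item a search-free kernel of length $O(m\log^3r)$ under the same assumption,
and so of length $O(m\log^3n)$ for every normal program;
\item search-free kernels of length $O(m)$, meeting both objectives, when the
recursion graph excludes a fixed minor or, more generally, can be split
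recursively by separators of size $O(s/\log^5s)$ on pieces with $s$ edges;
\item the same bounds for model-count-preserving translations into 3-CNF.
\end{enumerate}

We compute the least model by a single token that crosses every link of a
bounded-degree graph exactly once. The order of the crossings depends on the
input, but their number does not. The token can therefore be routed along a
separator tree through channels of fixed capacity, and a crossing inside a
piece of size $s$ costs only a power of $\log s$.

Several ingredients are borrowed. The token performs the forward chaining of
Dowling and Gallier \cite{DG84}. The routers form a process network in the
sense of Kahn \cite{Kah74}. The circuits for their channels are versions of the
dynamic routing circuits of \cite{HKO23,Hea23}. Charging an edge the logarithm
of the piece in which it is cut comes from compact graph representations
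\cite{BBK03}, and replacing a global order by consistent local orders appears
in \cite{Hec22}.

\section{The search-free kernel form}

Programs are finite, nonempty, propositional and normal. We use the standard
notions of answer set \cite{GL88}, stratification and well-founded model
\cite{VRS91}. The \emph{length} $m$ of a program $\Pi$ is its number of atom
occurrences. Its set of atoms is $\At(\Pi)$, and $\Gamma(\Pi,I)$ is the least
model of its reduct by $I$. Logarithms have base~2.

We recall the two forms of \cite{CP05}. Both require that the well-founded
model leave every atom undefined. In a \emph{kernel} program, moreover, all
body literals are negative and every atom occurs in a body. A \emph{cycle} is
a set of rules $a_i\ar\no a_{i+1},\Delta_i$, with indices read cyclically,
where the $a_i$ are distinct and $a_i$ does not occur in $\Delta_i$. The
$\Delta_i$ are its \emph{AND handles}. \emph{Auxiliary} rules of the cycle are
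further rules with a head among the $a_i$. In a \emph{3-kernel} program every
atom lies on a cycle, and every rule belongs or is auxiliary to a cycle. Rules
of cycles have at most two body literals, auxiliary rules have one, and no
cycle passes through an atom of its own AND handles.

\begin{definition}
A \emph{kernelization} of $\Pi$ is a program $K$, in both kernel and 3-kernel
form, such that $\At(\Pi)\subseteq\At(K)$ and $J\mapsto J\cap\At(\Pi)$ is a
bijection from the answer sets of $K$ to those of $\Pi$.
\end{definition}

For sets of atoms $I\subseteq X$, let $\Pi[X,I]$ be the result of evaluating
the literals $\no x$ with $x\in X$ according to $I$. That is, we delete the
rules containing $\no x$ for some $x\in I$, and then delete the remaining
literals $\no x$ with $x\in X$. Atoms left without rules are false.

\begin{definition}
A set $X\subseteq\At(\Pi)$ is a \emph{guess set} if $\Pi[X,\emptyset]$ is
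stratified. A kernelization $K$ is \emph{search-free} if it has a new atom
$\on$, true in all its answer sets, with the following property. For every
guess set $X$ of $\Pi$ and every $I\subseteq X$, the well-founded model of
$K[X\cup\{\on\},I\cup\{\on\}]$ is total and agrees on $\At(\Pi)$ with that of
$\Pi[X,I]$.
\end{definition}

The negated atoms of $\Pi$ always form a guess set. The atom $\on$ is there to
start the propagation, since in a kernel nothing is determined initially.

\begin{definition}\label{def:rec}
A \emph{component} of $\Pi$ is a strongly connected component of its positive
dependency graph. An occurrence of an atom in a rule is \emph{recursive} if it
is the head, or if it is in the positive body and the atom lies in the
component of the head. The \emph{recursion graph} $R(\Pi)$ is the undirected
bipartite multigraph on the atoms and rules with one edge for each recursive
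occurrence. We write $R(C)$ for the part formed by a component $C$ and the
rules with head in $C$.
\end{definition}

\begin{example}
Let $G$ be a directed graph with a root $v_0$. The following program, with
$(u,v)$ ranging over arcs and $v$ over vertices, selects the sets of arcs along
which every vertex is reachable.
\[
\begin{array}{l}
\mathit{pick}(u,v)\ar\no\mathit{skip}(u,v).\qquad
\mathit{skip}(u,v)\ar\no\mathit{pick}(u,v).\\
\mathit{reach}(v_0).\qquad
\mathit{reach}(v)\ar\mathit{reach}(u),\ \mathit{pick}(u,v).\\
\mathit{bad}\ar\no\mathit{bad},\ \no\mathit{reach}(v).
\end{array}
\]
The $\mathit{pick}$ atoms and $\mathit{bad}$ form a guess set. Apart from
pendant edges and separate stars, the recursion graph is a subdivision of a
subgraph of $G$. It is therefore planar when $G$ is, whatever constraints we
add. Note that we cannot just replace $\mathit{reach}(u)$ in a body by
$\no u'$, with a new rule $u'\ar\no\mathit{reach}(u)$. An unreachable cycle of
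selected arcs could then support itself.
\end{example}

\section{Networks and 3-kernelization}

It is convenient to build kernels from circuits that may contain cycles. A
\emph{network} is a finite set of gates, each of which is an input, a constant,
the negation of a gate, or the conjunction or disjunction of two gates. Its
size is the number of gates. A \emph{solution} is a Boolean assignment that
satisfies all gate equations.

Given values for the inputs, gates become \emph{known} by three-valued
propagation, as in \cite{Fit85,Mal94}. Inputs and constants are known. A gate
is known once all its arguments are. A conjunction is also known once one
argument is known to be 0, and a disjunction once one argument is known to be~1.
The network \emph{settles} if every gate becomes known. The propagated values
are then its only solution with the given inputs.

\begin{lemma}\label{lem:kernel}
Let $\mathcal N$ be a network of size $S$ whose inputs are $a\inp$, $a\in A$,
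and which has a designated gate $a\out$ for each $a\in A$. There is a program
$K$ of length $O(S)$, in kernel and 3-kernel form, with
$A\cup\{\on\}\subseteq\At(K)$, such that:
\begin{enumerate}
\item The answer sets of $K$ correspond bijectively to the solutions of
$\mathcal N$ with $a\inp=a\out$ for all $a$. The atom $a$ has this common value,
and $\on$ is true.
\item Let $I\subseteq X\subseteq A$. Fix $a\inp$ according to $I$ for $a\in X$,
and feed $a\inp$ from $a\out$ for $a\notin X$. If this network settles, then
the well-founded model of $K[X\cup\{\on\},I\cup\{\on\}]$ is total and gives
each $a\in A$ the value of $a\out$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct $K$ in four steps. Every atom receives exactly one rule.
\begin{itemize}
\item[i)] Express each gate by at most three NOR gates with one or two
arguments, using De Morgan's laws. This preserves propagation. A NOR gate $g$
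with arguments $b,c$ becomes the rule $g\ar\no b,\no c$, and likewise for one
argument. The constant 0 is an atom $\off$, and 1 is its negation. The input
$a\inp$ is the atom $a$, with rules $a\ar\no\bar a$ and $\bar a\ar\no a\out$.
\item[ii)] Replace each occurrence of a literal $\no b$ in these rules by
$\no b'$, where $b',b''$ are fresh, and add $b'\ar\no b'',\no\off$ and
$b''\ar\no b$.
\item[iii)] Add $\on\ar\no\off$ and $f\ar\no f,\no\on$, with $f$ fresh. Let
$g_1,\dots,g_k$ be all atoms so far. Add
\[
y_1\ar\no g_1,\qquad y_i\ar\no y_{i-1},\no g_i\ \ (1<i\le k),\qquad
\off\ar\no\on,\no y_k.
\]
\item[iv)] In each body with two literals, replace each literal $\no b$ by
$\no b'$, where $b',b''$ are fresh, and add $b'\ar\no b''$ and $b''\ar\no b$.
\end{itemize}

All bodies are negative and nonempty, and every atom has a rule, so the
well-founded model leaves all atoms undefined. Every atom depends on $\off$,
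and $\off$ depends on every atom. Hence the dependency graph is strongly
connected, and every atom and every rule lies on a cycle. There are no
auxiliary rules. By step iv), each atom of a two-literal body occurs in no
other body. A cycle that leaves the rule through one of these atoms thus cannot
contain the other. So $K$ is in both forms.

The answer sets of a negative program are its supported models \cite{Fag94},
which here are the solutions of the NOR equations. The equation of $f$ forces
$\on=1$ and $f=0$, and hence $\off=0$. Given these values, steps ii) and iv)
only insert double negations, and the $y_i$ are determined by the other atoms.
This proves the first claim.

For the second, evaluating $\no\on$ makes $\off$ and $f$ false by propagation.
Propagation in the program then follows propagation in the network, and finally
determines the $y_i$. All propagated values belong to the well-founded model.
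\end{proof}

We now reduce the problem to single components. Let $e$ assign a bit $e_\rho$
to each rule $\rho$ with head in a component $C$. Keep the rules with
$e_\rho=1$, and keep only the recursive occurrences in them. Let $M_C(e)$ be
the least model of the resulting definite program.

\begin{definition}
An \emph{evaluator} for $C$ is a network that settles on every input $e$ and
outputs $M_C(e)$. A \emph{verifier} for $C$ is an acyclic network with inputs
$e,y$ and a gate $\ok$ such that, for each $e$, exactly one bit string $y$
gives $\ok=1$, and on this $y$ the network outputs $M_C(e)$.
\end{definition}

\begin{lemma}\label{lem:components}
If the components of $\Pi$ have evaluators of total size $S$, then $\Pi$ has a
search-free kernelization of length $O(m+S)$. If they have verifiers of total
size $S$, then $\Pi$ has a kernelization of length $O(m+S)$.
\end{lemma}

\begin{proof}
Let $a\out$ be the output for $a$ in the network of its component. Compute
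$e_\rho$ as the conjunction of $\neg c\inp$ over the literals $\no c$ of $\rho$
and of $b\out$ over its nonrecursive positive conditions $b$.

Suppose we have evaluators, and let $X$ be a guess set. Consider the
dependencies between components that arise from nonrecursive positive
conditions and from literals $\no c$ with $c\notin X$. They contain no cycle or
self-loop, since that would give a cycle through negation in
$\Pi[X,\emptyset]$. So in the network of Lemma~\ref{lem:kernel}(2) the
evaluators settle one after another, and they compute the model of the
stratified program $\Pi[X,I]$. Taking $X=\At(\Pi)$ shows that each input $I$
has exactly one solution, with output $\Gamma(\Pi,I)$. Both parts of
Lemma~\ref{lem:kernel} now give the claim.

Suppose we have verifiers. Treat each bit $y_j$ as an additional member of $A$,
with $y_j\out=y_j\inp$. Add one more member $v$, with
$v\out=\neg v\inp\wedge\neg\bigwedge_C\ok_C$. Then $v\inp=v\out$ holds exactly
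when $v\inp=0$ and all verifiers accept. By induction along the positive
dependencies, each $I$ has exactly one accepted choice of the bits $y_j$, and
its output is $\Gamma(\Pi,I)$. Apply Lemma~\ref{lem:kernel}(1).
\end{proof}

\section{The search-free construction}

A component without rules is evaluated by the constant 0. From now on we
consider only components with at least one rule.

\subsection{Dissections}

\begin{definition}
A \emph{dissection} of $R(C)$ is an ordered binary tree whose leaves are the
edges of $R(C)$, and in which each child has at most $2/3$ of the leaves of its
parent. For an inner node $z$, let $s(z)$ be the number of leaves below $z$.
Let $w(z)$ be the number of vertices incident with edges below both children of
$z$. A dissection of $\Pi$ consists of one for each component.
\end{definition}

Sums over $z$ will range over the inner nodes.

\begin{lemma}\label{lem:sums}
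A dissection with $E$ leaves satisfies $\sum_zw(z)\le2E$ and
$\sum_zs(z)/\log^2s(z)=O(E)$. In particular $\sum_z\log^3s(z)=O(E)$.
\end{lemma}

\begin{proof}
A vertex of degree $k$ is counted at exactly $k-1$ nodes, which gives the first
bound. For the second, charge $1/\log^2s(z)$ to each leaf below $z$. The $j$th
ancestor of a leaf has at least $(3/2)^j$ leaves, so each leaf is charged
$\sum_jO(1/j^2)=O(1)$. Finally, $\log^3s=O(s/\log^2s)$.
\end{proof}

\subsection{The token walk}

Fix a component $C$ and a dissection with $E$ leaves. We first describe
$M_C(e)$ by monotone equations of bounded degree, whose unknowns we call
\emph{cells}.

Let $v$ be a vertex of $R(C)$, with edges $o_1,\dots,o_k$ in leaf order. It has
collecting cells $c(v,o_i)$ and distributing cells $d(v,o_i)$. With $v'$
denoting the other end of $o_i$, their equations are
\[
c(v,o_i)=
\begin{cases}
c(v,o_{i-1})\vee d(v',o_i)&\text{if $v$ is an atom and $o_i$ a head occurrence,}\\
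c(v,o_{i-1})\wedge d(v',o_i)&\text{if $v$ is a rule and $o_i$ a body occurrence,}\\
c(v,o_{i-1})&\text{otherwise,}
\end{cases}
\]
\[
d(v,o_k)=c(v,o_k),\qquad d(v,o_i)=d(v,o_{i+1})\quad(i<k).
\]
Here $c(v,o_0)$ stands for 0 if $v$ is an atom and for $e_v$ if $v$ is a rule.
Thus an atom distributes the disjunction of its rules, and a rule distributes
the conjunction of its bit and its recursive conditions. In the least solution,
the distributing cells of an atom are 1 exactly when it belongs to $M_C(e)$.

There are four cells for each edge. Replace each leaf of the dissection by a
complete binary tree on its four cells. The result is the \emph{cell tree}; it
is balanced in the same sense and has $N=4E$ leaves.

A \emph{wire} runs from a cell $g$ to a cell $g'$ if $g$ occurs in the equation
of $g'$. Each wire gives two directed \emph{links}, one in each direction. Each
pair of cells that are consecutive in leaf order gives two further links, used
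for sweeping. A cell has at most two incoming and two outgoing wires, so it
meets at most 12 links.

For a link $\lambda$, let $\sigma(\lambda)\ge1$ be the logarithm of the number
of cells below the lowest common ancestor of its ends. An inner node $z$ of the
dissection is that ancestor for exactly $4w(z)+2$ links, and these have
$\sigma(\lambda)=\log(4s(z))$. All other links have $\sigma(\lambda)\le2$. By
Lemma~\ref{lem:sums},
\begin{equation}\label{eq:links}
\sum_\lambda\sigma(\lambda)^3=O\Big(E+\sum_zw(z)\log^3s(z)\Big).
\end{equation}

A token now moves along the links, carrying one bit. Each cell records the bits
delivered on its incoming wires. It is \emph{ready} if the right side of its
equation is 1 when undelivered arguments are read as 0.

\begin{definition}[Walk]
To \emph{fire} a cell $g$ with value $b$, mark it as fired and treat its
outgoing wires in a fixed order. For a wire to $g'$:
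\begin{enumerate}
\item the token moves to $g'$ and delivers $b$;
\item if $b=1$ and $g'$ is ready and unfired, $g'$ is fired with value 1;
\item the token returns to $g$ along the reverse link of the wire.
\end{enumerate}
The \emph{walk} sweeps from the first cell to the last, firing with value 1
each cell that it finds ready and unfired. It then sweeps from the last cell to
the first, firing with value 0 each cell still unfired. On return and sweep
links the token carries 0.
\end{definition}

\begin{lemma}\label{lem:walk}
For every $e$, the walk crosses each link exactly once, and fires each cell with
its value in the least solution. The link and bit with which the token leaves a
cell depend only on the earlier arrivals at that cell and on the bit $e_\rho$
in its equation, if there is one.
\end{lemma}

\begin{proof}
Each cell is fired exactly once, so each link is crossed exactly once. By
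induction, a cell fired with value 1 is 1 in the least solution. A cell that is
ready initially is fired by the end of the first sweep. A cell that becomes
ready during that sweep is fired at once. So at the end of the first sweep all
fired cells have made their deliveries, and no unfired cell is ready. The fired
cells are therefore closed under the equations, and include all cells that are
1 in the least solution. The second sweep delivers only zeros.

For the last claim, the arriving link tells a cell whether the token is
sweeping, delivering or returning. Since the cell fires only once, its own past
tells it whether it is firing, which wire comes next, and where to send the
token afterwards.
\end{proof}

Each cell is thus a finite automaton of bounded size. We cannot simply connect
circuits for these automata along the links. A cell would have to learn that
the token has \emph{not yet} arrived on some link, and an unknown gate does not
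convey this. In a tree the difficulty disappears, because the token can come
back only over the edge by which it left. We therefore route it through the
cell tree.

\subsection{Channels}

An edge of the tree is used many times, at moments that depend on $e$. The next
lemma passes the $k$th bit written to the $k$th request for a bit, without
waiting for anything that happens later.

\begin{lemma}\label{lem:channel}
For each $T$ there are acyclic networks of size $O(T\log2T)$ as follows.
\begin{enumerate}
\item A \emph{packer} has inputs $a_t,x_t$ and outputs $u_t$, $1\le t\le T$. If
$a_1,\dots,a_t$ and $x_t$ are known, and $a_t$ is the $k$th 1 in this sequence,
then $u_k$ is known and equals $x_t$.
\item An \emph{unpacker} has inputs $a_t,u_t$ and outputs $y_t$. Suppose
$a_1,\dots,a_t$ are known. If $a_t=0$, then $y_t$ is known to be 0. If $a_t$ is
the $k$th 1 and $u_k$ is known, then $y_t$ is known and equals $u_k$.
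\end{enumerate}
In both statements the other inputs may be unknown.
\end{lemma}

\begin{proof}
Padding with zeros, assume that $T$ is a power of two. For $T=1$ take $u_1=x_1$
and $y_1=a_1\wedge u_1$.

For $T>1$ we deal the active positions alternately to two copies of half the
size, indexed by $\alpha\in\{0,1\}$. Compute
$p_t=a_1\oplus\dots\oplus a_{t-1}$ by a chain of gates, and put
\[
q^\alpha_t=a_t\wedge[p_t=\alpha],\qquad
a^\alpha_i=q^\alpha_{2i-1}\vee q^\alpha_{2i}.
\]
At most one of $q^\alpha_{2i-1},q^\alpha_{2i}$ is 1. Identify $u^\alpha_j$ with
$u_{2j-1+\alpha}$. The packer and the unpacker are completed, respectively, by
\[
x^\alpha_i=(q^\alpha_{2i-1}\wedge x_{2i-1})\vee(\neg q^\alpha_{2i-1}\wedge x_{2i}),
\qquad
y_t=(q^0_t\wedge y^0_{\lceil t/2\rceil})\vee(q^1_t\wedge y^1_{\lceil t/2\rceil}).
\]
The size satisfies $S(T)=2S(T/2)+O(T)$.

If $a_t=0$, then $q^0_t=q^1_t=0$ and so $y_t=0$. Suppose that $a_1,\dots,a_t$
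are known and $a_t$ is the $k$th 1. Let $\alpha=(k-1)\bmod2$ and
$i=\lceil t/2\rceil$. Then $q^\alpha_t=1$ and $q^{1-\alpha}_t=0$ are known. So
are $a^\alpha_1,\dots,a^\alpha_i$, and $a^\alpha_i$ is the $\lceil k/2\rceil$th 1
among them. The gate $q^\alpha_{2i-1}$ is known, and is 1 exactly when $t$ is
odd. Hence $x^\alpha_i=x_t$ as soon as $x_t$ is known, and $y_t=y^\alpha_i$ as
soon as $y^\alpha_i$ is known. Since $u^\alpha_{\lceil k/2\rceil}=u_k$, both
statements follow by induction.
\end{proof}

Consider a system of deterministic \emph{machines} joined by first-in first-out
channels. The alphabet, and the numbers of states and channels of each machine,
are bounded by an absolute constant. In one step a machine, as its state
dictates, either writes a letter to a channel or reads the next letter of a
channel. It then changes state. Each channel has one reader. It either has one
writer or is a \emph{source}, filled in advance with constants and input bits.
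A \emph{run} is a sequence of steps in which every letter read is already
present.

\begin{lemma}\label{lem:machines}
Suppose that on every input there is a run in which each machine $\mu$ takes
exactly $T_\mu\ge1$ steps, where $T_\mu$ does not depend on the input. Then
some network of size $O(\sum_\mu T_\mu\log2T_\mu)$ settles on every input and
outputs the states at the end of this run.
\end{lemma}

\begin{proof}
For each $\mu$, use $O(1)$ gates to encode its state before step $t$, for
$1\le t\le T_\mu+1$. The first state is constant. From the state before step
$t$, compute for each channel a bit $a_t$ saying whether the step uses it, and
compute the letter to be written, if any.

Give each outgoing channel one packer per bit of a letter, and each incoming
channel one unpacker per bit. Feed the input $u_k$ of an unpacker from the
output $u_k$ of the writer's packer, or from the $k$th letter of the source.
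Use 0 where there is no such position. Compute the next state from the present
state and the outputs $y_t$ of the unpackers.

By induction along the run, every state reached and every letter written is
known, with its correct value. Indeed, consider step $t$ of $\mu$. Its states
so far are known, hence so are $a_1,\dots,a_t$ for all its channels. If the
step writes the $k$th letter of a channel, the packers make $u_k$ known. If it
reads the $k$th letter, then $u_k$ is already known and the unpackers deliver
it. Unused incoming channels give $y_t=0$. So the next state is known.

At the end all states are known. Packers and unpackers are acyclic, so all
gates of the packers become known, then all gates of the unpackers, and then
all remaining gates.
\end{proof}

\subsection{Routing the token}

\begin{theorem}\label{thm:free}
From a normal program $\Pi$ of length $m$ and a dissection of $\Pi$, one can
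compute in polynomial time a search-free kernelization of length
\[
O\Big(m+\sum_zw(z)\log^3s(z)\Big).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:components} and (\ref{eq:links}), it suffices to build for
each component an evaluator of size $O(\sum_\lambda\sigma(\lambda)^3)$. Put a
machine at each node of the cell tree, and a channel in each direction along
each tree edge.

Let $\lambda$ be a link, and $z_0,\dots,z_k$ the tree path between its ends. As
the tree is balanced, $k=O(\sigma(\lambda))$. Crossing $\lambda$ is simulated by
sending a \emph{packet}. It has one direction letter for each of
$z_1,\dots,z_{k-1}$, naming the next neighbour on the path. These are followed
by a final letter, which holds the token's bit and identifies $\lambda$ among
the links of $z_k$.
\begin{itemize}
\item[i)] An inner node remembers the neighbour in whose direction the token
lies. Initially this is the direction of the first cell. It reads a direction
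letter from that neighbour, and copies the rest of the packet to the neighbour
named by the letter. It then remembers this new neighbour and repeats.
\item[ii)] A leaf first reads its bit $e_\rho$, if it has one, from a source. It
then runs the automaton of Lemma~\ref{lem:walk}. To send the token along
$\lambda$, it copies the direction letters from a source reserved for $\lambda$,
up to an end mark, and writes the final letter. It receives the token by
reading a final letter from its parent.
\end{itemize}

These machines have bounded size. Sending the packets hop by hop, in the order
of the walk, is a run: a packet always reaches a node from the side on which
the token lay before it was sent. At the end of this run each leaf holds its
value in the least solution.

A node $z$ on the path of $\lambda$ spends $x_\lambda=O(\sigma(\lambda))$ steps
on its packet, a number that depends only on $z$ and $\lambda$. (Count a leaf's
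initial read with any one of its packets.) Each link is crossed exactly once,
so the total $T_z=\sum_\lambda x_\lambda$ does not depend on $e$.
Lemma~\ref{lem:machines} therefore gives an evaluator.

To bound its size, let $b$ be the number of links whose paths contain $z$. Each
of them has an end in the subtree of $z$. For each of them, this subtree has at
most $2^{\sigma(\lambda)}$ cells. Hence $b\le12\cdot2^{\sigma(\lambda)}$ for all
these links. By convexity of $x\log x$,
\[
T_z\log2T_z\le\sum_\lambda x_\lambda\log(2bx_\lambda)
=O\Big(\sum_\lambda\sigma(\lambda)^2\Big),
\]
where the sums range over these $b$ links. Each link contributes at
$O(\sigma(\lambda))$ nodes, so the total is $O(\sum_\lambda\sigma(\lambda)^3)$.
All constructions used take polynomial time.
\end{proof}

\section{Guessing the walk}

If the kernel may guess, the overhead on small pieces drops from the cube of a
logarithm to a single logarithm. We guess the order in which the links are
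crossed, but number each crossing only relative to nearby ones. The numberings
are compared by sorting.

\begin{fact}[\cite{AKS83}]\label{fact:sort}
Sorting networks for $b$ items with $O(b\log b)$ comparators can be constructed
in polynomial time.
\end{fact}

\begin{theorem}\label{thm:guess}
From a normal program $\Pi$ of length $m$, a dissection of $\Pi$ and an integer
$h\ge2$, one can compute in polynomial time a kernelization of length
\[
O\Big(m\log h+\sum_{z:\,s(z)>h}w(z)\log^2s(z)\Big).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:components} it suffices to build verifiers. Fix a component.
Extend its walk by an \emph{entry} link, which brings the token from outside to
the first cell, and an \emph{exit} link, which takes it out at the end. Both
carry 0.

Put $h_i=(4h)^{2^i}$. The \emph{regions} of level $i\ge0$ are the sets of cells
of the maximal subtrees of the cell tree with at most $h_i$ leaves. We stop at
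the first level with $h_i\ge N$. The \emph{children} of a region are the regions
of the previous level inside it or, at level 0, its cells. For a region or cell
$B$, let $\partial B$ be the set of links with exactly one end in $B$. For a
region $B$, let $\Lambda(B)$ be the union of $\partial B'$ over its children
$B'$. It contains $\partial B$.

\medskip\noindent\emph{The certificate.}
The guessed string $y$ specifies the bit on each link other than the entry and
exit links. It specifies, for each cell, an ordering of its links, called its
\emph{list}. It also specifies, for each region $B$ and each
$\lambda\in\Lambda(B)$, a number $\rk_B(\lambda)$ of
$\lceil\log(|\Lambda(B)|+1)\rceil$ bits. Each such object has one encoding, and
other strings are rejected. The \emph{list} of a region $B$ is $\partial B$
sorted by $\rk_B$. The verifier checks three conditions.
\begin{itemize}
\item[i)] The list of each cell begins with an entering link and alternates
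between entering and leaving links. Each leaving link and its bit are those
prescribed by the cell's automaton.
\item[ii)] Along the list of each region $B$, the numbers $\rk_B$ strictly
increase and the links alternately enter and leave $B$. The first link enters
and has number 1. Each later entering link has number one more than the link
before it.
\item[iii)] Along the list of each child $B'$ of $B$, the numbers $\rk_B$
strictly increase. Each link leaving $B'$ has number $\rk_B$ one more than the
link before it.
\end{itemize}
The actual walk satisfies these conditions when $\rk_B$ numbers $\Lambda(B)$
consecutively in order of crossing. The value of a cell is read off from its
list and the bits on its links.

\medskip\noindent\emph{Uniqueness.}
Take any accepted certificate and a region $B$. Each link of $\Lambda(B)$ either
leaves a child or enters $B$, and not both. So each link except the first in the
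list of $B$ has a predecessor, given by iii) or ii), whose number is smaller by
one. Each link also either enters a child or leaves $B$, and not both, so no two
links have the same predecessor. Following predecessors must end at the first
link. Hence the links form a single chain, and $\rk_B$ is a bijection onto
$\{1,\dots,|\Lambda(B)|\}$.

Next, the links with an end in $B$ have a linear order that extends the order
of $\rk_B$ and the orders of all regions and cells inside $B$. This follows by
induction on the level. The order obtained for a child $B'$ agrees with $\rk_B$
on $\partial B'$, by iii). Its other links lie inside $B'$ and meet no other
child, so they can be inserted into the gaps. At the top level we obtain an
order $<$ on all links.

We claim that $<$ is the order of the walk, with the correct bits. By i), every
link except the entry link comes after some other link, so the entry link is
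first. Suppose that the first $t$ links and their bits agree with the walk, and
let the next link leave the cell $g$. By i), the last link of $g$ among the
first $t$ is an entering link. So the token is at $g$ after $t$ moves. By i)
again, the next link and its bit are those of the walk. This proves the claim.
The claim determines all bits, lists and numbers, so exactly one certificate is
accepted.

\medskip\noindent\emph{Size.}
Condition i), and condition iii) for cells, take $O(\log h)$ gates per cell.
For a region $B$ of level $i$ below the top, form one record for each link of
$\partial B$. It holds the direction of the link and its numbers in $B$ and in
the parent of $B$, which take $O(\log h_i)$ bits. We have
$|\partial B|=O(h_i)$. By Fact~\ref{fact:sort}, sorting the records and
checking ii) and iii) along the list takes $O(|\partial B|\log^2h_i)$ gates.

If a link $\lambda$ between two cells is on the boundary of a region of level
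$i$, then $\log h_i<\sigma(\lambda)$. It is on at most two boundaries per level,
and $\log h_i$ doubles from one level to the next. So it is charged
$O(\sigma(\lambda)^2)$ in all, and it is charged only if
$2^{\sigma(\lambda)}>4h$. In that case it is one of the $4w(z)+2$ links at a
dissection node $z$ with $s(z)>h$. The entry and exit links, and the check of
the top list, cost $O(\log^2N)=O(N)$. Summing with Lemma~\ref{lem:sums} gives
the bound.
\end{proof}

\section{Linear length and other consequences}

It remains to find good dissections. We use the separator theorem of Alon,
Seymour and Thomas.

\begin{fact}[\cite{AST90a,AST90b}]\label{fact:sep}
Let a graph with $k$ vertices and no $K_r$ minor have nonnegative vertex
weights. One can find in polynomial time a partition $(A,Z,B)$ of its vertices
such that $|Z|\le r^{3/2}k^{1/2}$, no edge joins $A$ to $B$, and each of $A,B$
has at most $2/3$ of the weight.
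\end{fact}

\begin{theorem}\label{thm:minor}
Let $\Pi$ be a normal program of length $m$ whose recursion graph has no $K_r$
minor, where $r\ge4$. From $\Pi$ and $r$ one can compute in polynomial time
\begin{enumerate}
\item a kernelization of length $O(m\log r)$, and
\item a search-free kernelization of length $O(m\log^3r)$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

\begin{proof}
We split a set of $s\ge2$ edges as follows. Subdivide each edge once, and give
weight 1 to the new vertices and 0 to the old. This graph has at most $3s$
vertices and, as $r\ge4$, no $K_r$ minor. Apply Fact~\ref{fact:sep}. An edge
goes to the left if its new vertex is in $A$, and to the right if it is in $B$.
Assign the remaining edges one at a time to the smaller side. Each side ends
with at most $\max(2s/3,\lceil s/2\rceil)=2s/3$ edges. A vertex with edges on
both sides lies in $Z$ or is an end of an edge whose new vertex lies in $Z$.

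Splitting recursively gives a dissection with
$w(z)\le4r^{3/2}s(z)^{1/2}$. Put $h=r^6$. If $s(z)>h$, then
$w(z)\le4s(z)^{3/4}$. Lemma~\ref{lem:sums} now gives
\[
\sum_{s(z)>h}w(z)\log^3s(z)=O(m),\qquad
\sum_{s(z)\le h}w(z)\log^3s(z)\le2m\log^3h.
\]
Apply Theorems~\ref{thm:guess} and~\ref{thm:free}.
\end{proof}

For planar recursion take $r=5$. For recursion of treewidth $k\ge2$ take
$r=k+2$, so that the overhead is logarithmic in the width. The theorem also
covers programs with no structure at all.

\begin{corollary}
Every normal program of length $m$ with $n\ge2$ atoms has a search-free
kernelization of length $O(m\log^3n)$.
\end{corollary}

\begin{proof}
Rules are pairwise nonadjacent in $R(\Pi)$. So at most one branch set of a
clique minor contains no atom, and $r=n+2$ qualifies.
\end{proof}

\begin{corollary}\label{cor:linear}
The programs of a class have search-free kernelizations of length $O(m)$, with
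a constant depending on the class, in each of these cases:
\begin{enumerate}
\item their recursion graphs exclude a fixed minor;
\item they have dissections with $w(z)=O(s(z)/\log^5s(z))$;
\item for fixed $c$ and $d$, the vertices of their recursion graphs can be
placed in $\mathbb Z^d$ so that each point carries at most $c$ ends of edges and
each edge has length at most $c$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first case is Theorem~\ref{thm:minor}. The second follows from
Theorem~\ref{thm:free} and Lemma~\ref{lem:sums}.

In the third case, consider $s\ge3c$ edges. Partition $\mathbb Z^d$ into cubes
of side $L=\lfloor(s/(3c))^{1/d}\rfloor$, with a random shift. Assign each edge
to the cube of its rule. A cube receives at most $s/3$ edges, so the cubes can
be divided into two groups with at most $2s/3$ edges each. A vertex with edges
in both groups is within distance $c$ of another cube. The expected number of
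such vertices is $O(s/L)=O(s^{1-1/d})$. Choose a shift that attains this bound,
and split sets of fewer than $3c$ edges evenly. The second case now applies.
\end{proof}

\begin{corollary}
All the bounds above also hold for a 3-CNF formula whose models project
bijectively onto the answer sets of $\Pi$. In the search-free cases, unit
propagation from any assignment to a guess set either reaches a conflict or
produces a model.
\end{corollary}

\begin{proof}
Each atom of $K$ has one rule, with at most two body literals. Write its NOR
equation as at most three clauses, and add the unit clause $\on$. Unit
propagation on these clauses includes the propagation used in the proof of
Lemma~\ref{lem:kernel}.
\end{proof}

\section{Discussion}

For the programs of Corollary~\ref{cor:linear}, the 3-kernel form has both of
the properties that make 3-CNF a standard input format. It costs a constant
factor, and a solver need branch only on atoms that suffice to stratify the
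original program.

The long-range channels are an essential feature of the method. Kari and Moore
\cite{KM01} showed that acyclicity of a graph drawn on a grid with crossings
cannot be checked by local constraints on boundedly many guessed bits per
square. Our kernels use boundedly many atoms per square on average, but their
rules connect distant squares.

The results have three limits. First, we do not improve on $O(m\log n)$ for
arbitrary programs when guessing is allowed. Recursion graphs that are sparse
expanders have no useful dissections, and linear length remains open for them.
A superlinear lower bound would be hard to prove. By Lemma~\ref{lem:kernel}, a
circuit for $\Gamma(\Pi,\cdot)$ yields a kernelization of proportional length,
so such a bound for an explicit family would give a superlinear lower bound on
Boolean circuits.

Second, search-freeness concerns complete assignments to a guess set. We claim
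nothing about the detection of unfounded sets under partial assignments, which
native solvers perform. Third, the constants are large, and we have not tried
to make the constructions practical.

Besides the general question of linear length, it would be interesting to know
whether every program has a search-free kernelization of length $O(m\log n)$.

\end{document}
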